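# Frank-Wolfe-based Algorithms for the Low-Rank Tyler's M-estimator and Robust PCA, and Their Optimality under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, Tyler's M-estimator is often restricted to matrices with $r$ spikes, i.e., the identity plus a positive semidefinite matrix of rank $r$. This restriction destroys geodesic convexity. We give a geodesic Frank-Wolfe method which uses $k$ spikes and competes, on every dataset, with the best matrix that has $r$ spikes and condition number at most $\kappa$. If $k>D:=r\log\kappa$, its error in Tyler's objective can be bounded arbitrarily close to $k\log\frac{k}{k-D}-D$.

A second variant fits a subspace by minimizing the sum of the $q$th powers of the distances, $0<q<2$. For any $k>2r/q$ it finds a $k$-dimensional subspace whose cost is at most that of the best $r$-dimensional subspace, with no approximation factor. For the sum of distances, $2r+1$ dimensions suffice. Both variants compute one approximate leading eigenvector per iteration and are analyzed in exact arithmetic.

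Assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, both results are sharp. For fixed $\kappa$, $q$ and $k/r$, no polynomial-time algorithm improves the error bound, or the ratio $2/q$, by any constant factor.

## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^p$ be nonzero data-points. For a loss $\rho$ and a positive definite matrix $Q$, write

$$F(Q):=\sum_{i=1}^n\rho(x_i^\top Q^{-1}x_i),\qquad f(Q):=F(Q)+\log\det Q .$$

Minimizers of $f$ are M-estimators of scatter. Tyler's M-estimator (TME) [19] corresponds to $\rho(z)=\frac pn\log z$, for which $f$ is invariant to scaling $Q$.

When $p$ is large, a standard model for the scatter is isotropic noise plus a low-rank signal [1, 18, 21]. With the noise level normalized to one, the relevant sets are

$$\mathcal M_r:=\{Q\succeq I:\operatorname{rank}(Q-I)\le r\},\qquad \mathcal M_{r,\kappa}:=\{Q\in\mathcal M_r: Q\preceq\kappa I\},$$

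and the *low-rank TME* problem is

$$\min_{Q\in\mathcal M_{r,\kappa}}f(Q).\tag{1}$$

As the spikes grow, $x^\top Q^{-1}x$ tends to the squared distance from $x$ to the range of $Q-I$. Minimizing $F$ alone therefore leads to *robust PCA*, also called subspace approximation:

$$\mathrm{OPT}_r:=\min_{\dim V=r}\Big\{c(V):=\sum_{i=1}^n\rho\big(\operatorname{dist}^2(x_i,V)\big)\Big\}.\tag{2}$$

The main example is the $\ell_q$ loss $\rho(z)=z^{q/2}$.

Tyler's objective is geodesically convex [21], but the rank constraint is not. Majorization-minimization [18] and Riemannian methods [1] for the low-rank model are local methods. The related subspace-constrained TME has recovery guarantees under conditions on the data and the initialization [13]. We are not aware of an earlier approximation guarantee for Problem (1) that holds for every dataset.

For Problem (2) with $1\le q<2$, Clarkson and Woodruff [2] proved that approximation within a factor $1+1/\mathrm{poly}(p)$ is NP-hard. The known polynomial-time algorithms for reaching cost $(1+\epsilon)\mathrm{OPT}_r$ use dimension $\mathrm{poly}(r/\epsilon)$ [2, 5]. Convex relaxations [12] and reweighting methods [11] are known to recover a planted subspace under assumptions on the data.

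Our starting point is the work of Danon and Garber [3]. They showed that Frank-Wolfe steps along a leading eigenvector of the *geodesic* gradient converge to the unconstrained TME, and they suggested that other structured nonconvex problems may be solvable in this way. Started from $I$, their method produces after $t$ steps a multiple of the identity plus a matrix of rank at most $t$. It is thus natural to ask how well such steps can do under a rank budget $k$, compared with the best solution of rank $r$. Define

$$\psi(g):=g-\log(1+g),\qquad \mathcal E(D,k):=\sup_{g\ge0}\{gD-k\psi(g)\}=\begin{cases}k\log\frac{k}{k-D}-D,& D<k,\\ +\infty,& D\ge k.\end{cases}\tag{3}$$

For $k\gg D$ we have $\mathcal E(D,k)\approx D^2/(2k)$. We give two variants of one algorithm and prove the following.

- **Low-rank TME.** If $k>r\log\kappa$, the first variant returns a matrix in $\mathcal M_k$ whose value exceeds the optimum of (1) by at most $(1+\epsilon)\mathcal E(r\log\kappa,k)$, for any desired $\epsilon>0$. Nothing is assumed about the data. The unconstrained TME need not exist, and $n<p$ is allowed.
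- **Robust PCA.** For the $\ell_q$ loss with $0<q<2$ and any $k>2r/q$, the second variant returns a $k$-dimensional subspace of cost **at most $\mathrm{OPT}_r$**. This includes the nonconvex losses $q<1$. For the sum of distances and for Huber's loss, $k=2r+1$ suffices.
- **Optimality.** Under the Small-Set Expansion Hypothesis (SSEH), it is NP-hard to improve either $\mathcal E$ or the ratio $2/q$ by any constant factor.

Table 1 collects the bounds.

| Problem | Guarantee with rank $k$ | Iterations | NP-hard under SSEH |
|---|---|---|---|
| (1), with $D=r\log\kappa$ | error $\le\mathcal E((1-\xi)^{-4}D,k)$ (Theorem 2) | $k/\xi^2$ | error $(1-\epsilon)\mathcal E(D,k)$ (Theorem 4) |
| (2), $\ell_q$ loss | cost $\le\mathrm{OPT}_r$ if $\xi=\frac12(1-\frac{2r}{qk})>0$ (Theorem 3) | $k/\xi^2$ | cost $\le\mathrm{OPT}_r$ with $k\le(1-\epsilon)\frac{2r}{q}$ (Theorem 5) |

*Table 1: The iteration counts omit a logarithmic factor. In the last column $\kappa$, $q$, $k/r$ and $\epsilon>0$ are constants.*

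The analysis also adds to the theory of Frank-Wolfe methods. Hazan [9] showed that for convex problems over the spectrahedron, $t$ eigenvector computations give a rank-$t$ solution with error $O(1/t)$; see [6] for recent linear rates. In the geodesically convex setting, Riemannian Frank-Wolfe [20] needs an oracle which is in general a nonconvex problem, and the rank-one method of [4] has an iteration bound linear in the dimension. We show that the set

$$\mathcal K_D:=\{Q\succeq I:\log\det Q\le D\}$$

plays the role of the spectrahedron in this setting: one eigenvector per iteration gives a rate that is free of dimension and curvature (Lemma 3 and Remark 2). Note that $\mathcal M_{r,\kappa}\subseteq\mathcal K_{r\log\kappa}$.

We use the following notation. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, $\langle A,B\rangle=\operatorname{Tr}(AB)$, and $a_+=\max\{a,0\}$. Projections are orthogonal. The matrix $X$ has columns $x_i$, singular values $\sigma_j(X)$, and $\operatorname{nnz}(X)$ nonzero entries.

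Throughout, $\rho$ is differentiable, nondecreasing and concave on $(0,\infty)$. Given $Q\succ0$, we set

$$z_i:=x_i^\top Q^{-1}x_i,\qquad u_i:=\frac{Q^{-1/2}x_i}{\sqrt{z_i}},\qquad M(Q):=\sum_{i=1}^n z_i\rho'(z_i)\,u_iu_i^\top\succeq0 .$$

The $u_i$ are unit vectors, and the geodesic gradient of $f$ is $G(Q):=Q^{1/2}\nabla f(Q)Q^{1/2}=I-M(Q)$.

## 2 Frank-Wolfe-based Algorithms with a Rank Budget

Algorithm 1 has a *scatter variant*, whose objective is $f$, and a *subspace variant*, whose objective is $F$ and which uses $\eta=0$.

> **Algorithm 1: Geodesic Frank-Wolfe with rank budget $k$**
>
> **Input:** integers $k,T$ and step-sizes $\gamma\in(0,\frac12]$, $\eta\in[0,1]$. Set $Q_0=I$.
>
> **For** $t=0,\dots,T$:
>
> 1. *(Away step)* Let $V_t$ be the span of $k$ leading eigenvectors of $Q_t$, let $P_t$ be the projection onto $V_t$, and let $\nu_t=\log\lambda_k(Q_t)$. Set $Z_t=Q_te^{-\nu_tP_t}$.
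> 2. *(Contraction)* Set $Y_t=Z_t^{1-\eta}$.
> 3. *(Frank-Wolfe step)* Find a unit vector $v_t$ with $v_t^\top M(Y_t)v_t\ge(1-\frac\gamma2)\lambda_1(M(Y_t))$. Let $Q_{t+1}$ be whichever of $Y_t$ and $Y_t^+:=Y_t^{1/2}e^{\gamma v_tv_t^\top}Y_t^{1/2}$ has the smaller objective.
>
> **Output (scatter variant):** the matrix $\widehat Q_t:=Z_t(I+g_tP_t)$ with the smallest value of $f$, where $g_t:=\big(\frac1k\langle M(Z_t),P_t\rangle-1\big)_+$.
>
> **Output (subspace variant):** the subspace $V_t$ with the smallest cost $c(V_t)$.

If $k>p$ we take $P_t=I$ and $\nu_t=0$.

**Frank-Wolfe step.** This is the geodesic rank-one update of [3], here with a constant step-size. The matrix $\widehat Q_t$ applies the adaptive step-size of [3] to the whole block $V_t$.

**Contraction.** The usual Frank-Wolfe update multiplies the current iterate by $1-\eta$. Here we do this to its logarithm. The eigenvector is computed *after* the contraction, which is what removes the curvature from the analysis. Pulling towards a fixed anchor goes back to Halpern [7], and querying the gradient at an averaged point goes back to Nesterov [15].

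**Away step.** Subtracting the $k$th eigenvalue of $\log Q_t$ from its $k$ leading eigenvalues frees one dimension. This is the shrinking step of Liberty's Frequent Directions sketch [14], applied to $\log Q_t$. The accounting in Eq. (4) below comes from the same source.

**Lemma 1 (Feasibility).** For every $t$ we have $Q_t,\widehat Q_t\in\mathcal M_k$ and $Z_t,Y_t\in\mathcal M_{k-1}$. The ranges of $Q_t-I$ and $Z_t-I$ lie in $V_t$, and

$$0\le\nu_t\le\gamma,\qquad k\sum_{j=0}^t\nu_j\le\gamma t.\tag{4}$$

The proof is in Appendix A. Both variants also rely on the following bound.

**Lemma 2.** For every $Q\succ0$, projection $P$ and $\sigma\ge0$,

$$F(Q^{1/2}e^{\sigma P}Q^{1/2})\le F(Q)-(1-e^{-\sigma})\langle M(Q),P\rangle .$$

In particular,

$$F(Y_t^+)\le F(Y_t)-\gamma(1-\gamma)\lambda_1(M(Y_t)).\tag{5}$$

*Proof.* The update replaces $z_i$ by $z_i-(1-e^{-\sigma})z_i\,u_i^\top Pu_i$. Bounding $\rho$ by its tangent at $z_i$ and summing gives the first claim. For (5), use $(1-e^{-\gamma})(1-\frac\gamma2)\ge\gamma(1-\frac\gamma2)^2\ge\gamma(1-\gamma)$. ∎

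### 2.1 Efficient implementation of Algorithm 1

We count operations in exact real arithmetic. Evaluating $\rho$, $\rho'$ or an elementary scalar function costs $O(1)$, and diagonalizing a $k\times k$ matrix costs $O(k^3)$.

**Theorem 1.** For $k\le p$, an iteration of either variant can be implemented in time

$$\tilde O\Big(\gamma^{-1/2}\big(\operatorname{nnz}(X)+pk\big)+(n+p)k^2\Big),$$

where $\tilde O$ hides a factor logarithmic in $p$ and in the inverse failure probability.

Thus the $O(p^3)$ matrix square root used by the geodesic variant of [3] is not needed. The proof is in Appendix A. From here on we assume that all eigenvector computations succeed.

## 3 Convergence of the Scatter Variant

**Assumption 1.** The function $z\rho'(z)$ is nondecreasing. Equivalently, $\rho(e^t)$ is convex in $t$.

This holds for Tyler's loss, and also for the Student-$t$ and Huber losses.

**Theorem 2.** Suppose Assumption 1 holds. Let $D>0$ and $\xi\in(0,\frac12]$ satisfy $(1-\xi)^{-4}D<k$. Let $Q^*$ minimize $f$ over $\mathcal K_D$, and put $h_0=f(I)-f(Q^*)$. Run the scatter variant with

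$$\gamma=\frac{\xi D}{k},\qquad\eta=\frac{\gamma(1-\gamma)}{D},\qquad T\ge\frac{2k}{\xi^2}\log\Big(1+\frac{2kh_0}{D^2}\Big).$$

Then its output $\widehat Q\in\mathcal M_k$ satisfies

$$f(\widehat Q)\le f(Q^*)+\mathcal E\big((1-\xi)^{-4}D,\,k\big).$$

**Remark 1.** For Tyler's loss $h_0\le pD$, because $Q^*\preceq e^DI$. The number of iterations is then logarithmic in $p$ and does not depend on the data. Taking $D=r\log\kappa$ gives the guarantee for Problem (1). For instance, error $\epsilon r$ is reached with $k=O\big(\lceil r(\log\kappa+\epsilon^{-1}\log^2\kappa)\rceil\big)$.

We use geodesic convexity in the following form: for all $Y,Q\succ0$,

$$f(Q)\ge f(Y)+\big\langle G(Y),\log(Y^{-1/2}QY^{-1/2})\big\rangle.\tag{6}$$

To verify it, let $U$ be the logarithm in (6) and compute $z_i,u_i$ at $Y$. Jensen's inequality gives $x_i^\top Q^{-1}x_i=z_i\,u_i^\top e^{-U}u_i\ge z_ie^{-u_i^\top Uu_i}$. Hence, by monotonicity of $\rho$ and Assumption 1,

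$$\rho(x_i^\top Q^{-1}x_i)\ge\rho(z_i)-z_i\rho'(z_i)\,u_i^\top Uu_i .$$

Summing over $i$ and adding $\log\det Q=\log\det Y+\operatorname{Tr}U$ proves (6).

The next lemma is the key step. It shows that, seen from any point, $\mathcal K_D$ lies inside a translate of an ordinary spectrahedron, and that the contraction cancels the translation.

**Lemma 3.** Let $f$ be any function satisfying (6). Let $Z\succ0$, $\eta\in[0,1]$, $Y=Z^{1-\eta}$ and $Q^*\in\mathcal K_D$. Then

$$f(Y)\le(1-\eta)f(Z)+\eta f(Q^*)+\eta D\,\lambda_1(-G(Y))_+ .$$

*Proof.* Let $S:=\log(Y^{-1/2}Q^*Y^{-1/2})-\log(Y^{-1})$. Since $Q^*\succeq I$ and the logarithm is operator monotone, $S\succeq0$. Also $\operatorname{Tr}S=\log\det Q^*\le D$. Applying (6) to $Z$ and to $Q^*$ gives

$$f(Z)\ge f(Y)+\eta\langle G(Y),\log Z\rangle,$$
$$f(Q^*)\ge f(Y)-(1-\eta)\langle G(Y),\log Z\rangle+\langle G(Y),S\rangle .$$

Add these with weights $1-\eta$ and $\eta$. The terms containing $\log Z$ cancel, and $\langle-G(Y),S\rangle\le D\,\lambda_1(-G(Y))_+$. ∎

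The away step may increase $f$. The idea of the proof below is that if it increases $f$ by much, then moving in the opposite direction gives a good output $\widehat Q_t$.

*Proof of Theorem 2.* Note that $\gamma\le\xi$ and $\eta\le\xi/k$. Put

$$D'=(1-\xi)^{-3}D,\qquad\mathcal E'=\mathcal E(D',k),\qquad e(Q)=f(Q)-f(Q^*)-\gamma^2/\eta .$$

The expansion $\mathcal E(D,k)=k\sum_{j\ge2}(D/k)^j/j$ shows that $\mathcal E'\ge D^2/(2k)$ and that $\mathcal E(aD',k)\ge a^2\mathcal E'$ for $a\ge1$. Therefore

$$\mathcal E'+\frac{\gamma^2}{\eta}\le\mathcal E'+\frac{\xi D^2}{(1-\xi)k}\le\frac{1+\xi}{1-\xi}\,\mathcal E'\le\frac{\mathcal E'}{(1-\xi)^2}\le\mathcal E\big((1-\xi)^{-4}D,k\big).$$

It thus suffices to find $t\le T$ with $e(\widehat Q_t)\le\mathcal E'$. Suppose there is none.

*Contraction and Frank-Wolfe step.* Let $\lambda=\lambda_1(M(Y_t))$. By (5), and since $\log\det Y_t^+=\log\det Y_t+\gamma$,

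$$f(Q_{t+1})\le f(Y_t)+\min\{0,\gamma-\eta D\lambda\}.$$

Lemma 3 bounds $f(Y_t)$ with the error term $\eta D(\lambda-1)_+$. The sum of the two error terms is at most $\gamma-\eta D=\gamma^2$ if $\lambda\ge1$, and at most $0$ otherwise. Hence

$$e(Q_{t+1})\le(1-\eta)\,e(Z_t).\tag{7}$$

*Away step.* The matrices $Z_t$ and $P_t$ commute. Lemma 2 with $\sigma=\log(1+g_t)$ gives $f(\widehat Q_t)\le f(Z_t)-k\psi(g_t)$. Using our supposition and then (3),

$$e(Z_t)>\mathcal E'+k\psi(g_t)\ge g_tD'.\tag{8}$$

Inequality (6) with $Y=Z_t$ and $Q=Q_t$ gives $f(Z_t)\le f(Q_t)+k\nu_tg_t$. Together with (8), this yields

$$\Big(1-\frac{k\nu_t}{D'}\Big)e(Z_t)\le e(Q_t).$$

By (4) we have $k\nu_t/D'\le k\gamma/D=\xi$, and so

$$e(Z_t)\le\exp\Big(\frac{k\nu_t}{(1-\xi)D'}\Big)\,e(Q_t).\tag{9}$$

*Combining the steps.* All the values of $e$ in (7) and (9) are positive. Multiplying these inequalities and using (4),

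$$e(Z_T)\le h_0\exp\Big(\frac{\gamma T}{D}\big[(1-\xi)^2-(1-\gamma)\big]\Big)\le h_0\exp\Big(-\frac{\xi^2T}{2k}\Big)<\frac{D^2}{2k}\le\mathcal E' .$$

This contradicts (8). ∎

**Remark 2.** Lemma 3 is not specific to M-estimators. Let $f$ be any differentiable geodesically convex function such that

$$f(Y^{1/2}e^{\gamma vv^\top}Y^{1/2})\le f(Y)+\gamma v^\top G(Y)v+L\gamma^2/2$$

for all $Y\succeq I$, unit vectors $v$ and $\gamma\ge0$. Omit the away step, let $v_t$ be a leading eigenvector of $-G(Y_t)$, and use $\eta_t=\frac2{t+2}$ and $\gamma_t=\lambda_1(-G(Y_t))_+/L$. For any $Q^*\succeq I$, with $D=\log\det Q^*$, the errors $h_t=f(Q_t)-f(Q^*)$ then satisfy $h_{t+1}\le(1-\eta_t)h_t+L\eta_t^2D^2/2$. By induction, $Q_t\in\mathcal M_t$ and $h_t\le2LD^2/(t+2)$ for all $t\ge1$. The method does not need to know $D$.

## 4 Linear Convergence of the Subspace Variant

In this section Assumption 1 is replaced by a growth condition.

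**Assumption 2.** The loss $\rho$ is continuous at $0$ with $\rho(0)=0$, and there is $s\in(0,1]$ such that $z\rho'(z)\ge s\rho(z)$ for all $z>0$.

The $\ell_q$ loss has $s=q/2$. Huber's loss, which equals $z$ for $z\le1$ and $2\sqrt z-1$ otherwise, has $s=1/2$.

**Theorem 3.** Suppose Assumption 2 holds, $r\ge1$, $r/s<k\le p$ and $\mathrm{OPT}_r>0$. Let $\xi=\frac12\big(1-\frac r{sk}\big)$, and run the subspace variant with

$$\gamma=\xi,\qquad T\ge1+\frac k{\xi^2}\log\frac{2p\,F(I)}{s\,\xi\,\mathrm{OPT}_r}.$$

Then its output is a $k$-dimensional subspace of cost at most $\mathrm{OPT}_r$.

**Remark 3.** Since $\rho$ is subadditive, $\mathrm{OPT}_r\ge\rho(\sigma_{r+1}^2(X))$, so $T$ can be set without knowing $\mathrm{OPT}_r$. For the $\ell_q$ loss this gives $F(I)/\mathrm{OPT}_r\le n\,(\sigma_1(X)/\sigma_{r+1}(X))^q$, whose logarithm is polynomial in the length of a rational input. If $\sigma_{r+1}(X)=0$, the span of the data is already optimal.

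**Remark 4.** For $q=1$, up to logarithmic factors, dimension $2r+1$ requires $O(r^3)$ iterations. Dimension $3r$ requires $O(r)$ iterations and total time $O(r\cdot\operatorname{nnz}(X)+(n+p)r^3)$.

The proof uses a lower bound on $\mathrm{OPT}_r$ that is available at every iterate.

**Lemma 4.** Under Assumption 2, every $Z\succeq I$ satisfies $\mathrm{OPT}_r\ge F(Z)-\frac rs\lambda_1(M(Z))$.

*Proof.* Let $\dim V=r$, and let $\Pi$ be the projection onto $Z^{-1/2}V$. Compute $z_i,u_i$ at $Z$ and put $\alpha_i=u_i^\top\Pi u_i$. Since $Z^{-1/2}$ does not increase norms,

$$\operatorname{dist}^2(x_i,V)\ge\operatorname{dist}^2(Z^{-1/2}x_i,Z^{-1/2}V)=(1-\alpha_i)z_i .$$

By concavity and Assumption 2,

$$\rho((1-\alpha_i)z_i)\ge(1-\alpha_i)\rho(z_i)\ge\rho(z_i)-\alpha_iz_i\rho'(z_i)/s .$$

Summing gives $c(V)\ge F(Z)-\langle M(Z),\Pi\rangle/s$, and $\Pi$ has rank $r$. ∎

*Proof of Theorem 3.* Let $h(Q)=F(Q)-\mathrm{OPT}_r$, and suppose that $c(V_t)>\mathrm{OPT}_r$ for all $t\le T$.

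*Away step.* Fix $t$ and let $d_i=\operatorname{dist}^2(x_i,V_t)$. By Lemma 1 there are $b_i\ge0$ such that

$$x_i^\top Q_t^{-1}x_i=d_i+b_i,\qquad x_i^\top Z_t^{-1}x_i=d_i+e^{\nu_t}b_i .$$

In particular $F(Z_t)\ge F(Q_t)\ge c(V_t)$, so $h(Q_t)$ and $h(Z_t)$ are positive. Concavity gives

$$\rho(d_i+e^{\nu_t}b_i)-\rho(d_i)\le e^{\nu_t}\big(\rho(d_i+b_i)-\rho(d_i)\big).$$

Sum over $i$ and add the inequality $c(V_t)-\mathrm{OPT}_r\le e^{\nu_t}(c(V_t)-\mathrm{OPT}_r)$. The result is

$$h(Z_t)\le e^{\nu_t}h(Q_t).\tag{10}$$

*Frank-Wolfe step.* Here $Y_t=Z_t$, so (5) and Lemma 4 give

$$h(Q_{t+1})\le\Big(1-\frac{s\,\xi(1-\xi)}r\Big)h(Z_t).\tag{11}$$

*Combining the steps.* Since $r=(1-2\xi)sk$, we have $s(1-\xi)/r\ge(1+\xi)/k$. Inequalities (10), (11) and (4) therefore imply

$$h(Z_t)\le F(I)\exp\Big(\frac{\xi t}k-\frac{\xi(1+\xi)t}k\Big)=F(I)\,e^{-\xi^2t/k}.$$

By the choice of $T$, $h(Z_{T-1})\le s\xi\,\mathrm{OPT}_r/(2p)$. On the other hand,

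$$\lambda_1(M(Z_{T-1}))\ge\frac{\operatorname{Tr}M(Z_{T-1})}p\ge\frac{sF(Z_{T-1})}p\ge\frac{s\,\mathrm{OPT}_r}p .$$

One more application of (5), with $\gamma(1-\gamma)\ge\xi/2$, gives $h(Q_T)\le0$. This is a contradiction. ∎

## 5 Optimality under the Small-Set Expansion Hypothesis

Consider a regular graph on $N$ vertices with random-walk matrix $B$. The *expansion* of a vertex set $S$ is $1-\mathbf 1_S^\top B\mathbf 1_S/|S|$. The following conjecture is due to Raghavendra and Steurer [16].

**Assumption 3 (SSEH).** For every $\beta>0$ there is $\delta>0$ such that it is NP-hard to distinguish between regular graphs in which

- some set of $\delta N$ vertices has expansion at most $\beta$, and
- every set of $\delta N$ vertices has expansion at least $1-\beta$.

In the next two theorems, the input consists of $r$ and of rational unit-length data-points.

**Theorem 4.** Assume SSEH and $\mathrm P\ne\mathrm{NP}$, and let $f$ be Tyler's objective. Fix $\kappa>1$, $K\ge1$ and $0<\epsilon<\mathcal E(\log\kappa,K)$. No polynomial-time algorithm always returns $Q\in\mathcal M_{\lfloor Kr\rfloor}$ with

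$$f(Q)\le\min_{\mathcal M_{r,\kappa}}f+\epsilon r .$$

**Remark 5.** We have $\mathcal E(r\log\kappa,Kr)=r\,\mathcal E(\log\kappa,K)$. Hence for $k=Kr$, Theorem 2 attains every $\epsilon$ above the threshold of Theorem 4. If $K\le\log\kappa$ the threshold is infinite, and no constant $\epsilon$ is attainable.

**Theorem 5.** Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Fix $q\in(0,2)$ and $1\le K<2/q$. There is $\epsilon>0$ such that no polynomial-time algorithm always returns a subspace of dimension at most $Kr$ with $\ell_q$ cost at most $(1+\epsilon)\mathrm{OPT}_r$.

Both theorems extend to randomized algorithms if $\mathrm{NP}\not\subseteq\mathrm{BPP}$. They follow from one gap problem, in which $\mathbb E$ denotes the average over a finite list of vectors.

**Lemma 5.** Assume SSEH. For every $K\ge1$ and $\zeta\in(0,1)$ there is $\delta>0$ such that the following problem is NP-hard. Given rational unit vectors $y\in\mathbb R^d$ with $\mathbb E\,yy^\top=I/d$, and $r=\delta d$, distinguish between these cases:

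- **Yes:** some $r$-dimensional subspace contains at least a fraction $(1-\zeta)\delta$ of the vectors.
- **No:** every projection $P$ of rank at most $Kr$ satisfies $\mathbb E(y^\top Py)^2\le\zeta\delta$.

In the No case a low-rank solution can essentially gain only the first-order term of Lemma 2, which is why the constants match those of the algorithm. The idea of encoding a non-expanding set as a coordinate subspace that contains many sparse vectors is due to Hardt and Moitra [8]. The proofs are in Appendix B.

## 6 Conclusions

Geodesic Frank-Wolfe steps, combined with a spectral away step, give global guarantees for the low-rank TME and for robust PCA on arbitrary data, at the price of a larger rank. Under SSEH this price is optimal, including its constant.

The guarantees concern objective values and do not assert that a planted subspace is recovered. We have not analyzed rounding errors, and Theorems 3 and 5 leave out the boundary case $k=2r/q$. In the hard instances $r$ is a constant fraction of $p$, so better trade-offs may exist for much smaller ranks.

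## References

[1] F. Bouchard, A. Breloy, G. Ginolhac, A. Renaux, and F. Pascal. A Riemannian framework for low-rank structured elliptical models. *IEEE Trans. Signal Processing*, 69, 2021.

[2] K. Clarkson and D. Woodruff. Input sparsity and hardness for robust subspace approximation. *FOCS*, 2015.

[3] L. Danon and D. Garber. Frank-Wolfe-based algorithms for approximating Tyler's M-estimator. *NeurIPS*, 2022.

[4] Y. Darmwal and K. Rajawat. Rank-one Riemannian subspace descent for nonlinear matrix equations. arXiv:2601.14933, 2026.

[5] A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. *STOC*, 2007.

[6] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.

[7] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 73, 1967.

[8] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

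[9] E. Hazan. Sparse approximate solutions to semidefinite programs. *LATIN*, 2008.

[10] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13, 1992.

[11] G. Lerman and T. Maunu. Fast, robust and non-convex subspace recovery. *Information and Inference*, 7, 2018.

[12] G. Lerman, M. McCoy, J. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 15, 2015.

[13] G. Lerman and T. Zhang. Theoretical guarantees for the subspace-constrained Tyler's estimator. arXiv:2403.18658, 2024.

[14] E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.

[17] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. *CCC*, 2012.

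[18] Y. Sun, P. Babu, and D. Palomar. Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions. *IEEE Trans. Signal Processing*, 64, 2016.

[19] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 1987.

[20] M. Weber and S. Sra. Riemannian optimization via Frank-Wolfe methods. *Mathematical Programming*, 199, 2023.

[21] A. Wiesel and T. Zhang. Structured robust covariance estimation. *Found. Trends Signal Processing*, 8, 2015.

## A Proofs Missing from Section 2

### A.1 Proof of Lemma 1

For $k>p$ the claims are immediate, so let $k\le p$. Suppose $Q_t\in\mathcal M_k$, which holds for $t=0$. Then $\log Q_t$ is supported on $V_t$, and its smallest eigenvalue on $V_t$ is $\nu_t\ge0$. Hence $\log Z_t=\log Q_t-\nu_tP_t$ is positive semidefinite, is supported on $V_t$, and has rank at most $k-1$. It follows that $Z_t,Y_t\in\mathcal M_{k-1}$ and $\widehat Q_t\in\mathcal M_k$. Since

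$$Y_t^+=Y_t+(e^\gamma-1)Y_t^{1/2}v_tv_t^\top Y_t^{1/2},$$

we also have $Q_{t+1}\in\mathcal M_k$.

Next, $\nu_0=0$. Since $Q_{t+1}\preceq e^\gamma Y_t$ and $\lambda_k(Y_t)=1$, we get $\nu_{t+1}\le\gamma$.

Finally, the away step lowers the log-determinant by $k\nu_t$, the contraction does not raise it, and the Frank-Wolfe step raises it by at most $\gamma$. Thus $0\le\log\det Z_t\le\gamma t-k\sum_{j\le t}\nu_j$. ∎

### A.2 Proof of Theorem 1

Store the iterate as $I+U(\Lambda-I)U^\top$, where $U$ has $k$ orthonormal columns and $\Lambda$ is diagonal and sorted. Also store $U^\top X$ and the norms $\|x_i\|$. The away step and the contraction change only $\Lambda$. The numbers $z_i$, $g_t$, $c(V_t)$ and the objective values can all be computed from the stored data in $O(nk)$ time.

A product of a vector with

$$M(Y_t)=Y_t^{-1/2}X\operatorname{diag}(\rho'(z_i))X^\top Y_t^{-1/2}$$

costs $O(\operatorname{nnz}(X)+pk)$. This matrix is positive semidefinite. The Lanczos method with a random start therefore finds a suitable $v_t$, with failure probability at most $\delta_0$, using $O(\gamma^{-1/2}\log(p/\delta_0))$ products [10].

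The matrix $Y_t-I$ involves only the first $k-1$ columns of $U$. To represent $Y_t^+$, replace the last column by the normalized component of $Y_t^{1/2}v_t$ orthogonal to the other columns, keeping the old column if this component is zero. Then recompute the last row of $U^\top X$, diagonalize the resulting $k\times k$ matrix, and rotate $U$ and $U^\top X$. This takes $O(\operatorname{nnz}(X)+(n+p)k^2)$ time. ∎

## B Proofs Missing from Section 5

### B.1 Proof of Lemma 5

We may assume $K\ge4$. Let $m\ge6K/\zeta$ be a perfect square, let $\beta=\min\{\zeta/m,\ \zeta/(48K^2)\}$, and take $\delta$ from Assumption 3. Consider a regular graph with $N_0:=\delta N\ge2$.

Put $d=mN$ and index the coordinates by pairs $(w,j)$, where $w$ is a vertex and $j\le m$. Choose a uniform vertex $w$, independent uniform neighbors $w_1,\dots,w_m$ of $w$, and independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$. Set

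$$y=\frac1{\sqrt m}\sum_{j=1}^m\varepsilon_j\,e_{(w_j,j)} .$$

The list of all outcomes has polynomial size. Each $y$ is a rational unit vector. Since each $w_j$ is uniform, $\mathbb E\,yy^\top=I/d$.

*Yes case.* Let $S$ have size $N_0$ and expansion at most $\beta$. By a union bound, all of $w_1,\dots,w_m$ lie in $S$ with probability at least $\delta(1-m\beta)\ge(1-\zeta)\delta$. In that event $y$ lies in the coordinate subspace indexed by $S\times\{1,\dots,m\}$, which has dimension $r$.

*No case.* We first extend the expansion property to larger, fractional sets by subsampling, as in [17]. We claim that

$$\pi^\top B\pi\le4K^2\beta N_0\quad\text{for all }\pi\in[0,1]^N\text{ with }\textstyle\sum_w\pi_w\le KN_0.\tag{12}$$

Make $N_0$ independent draws. Each draw selects $w$ with probability $\pi_w/(KN_0)$, and selects nothing with the remaining probability. Two distinct vertices $w,w'$ are each selected exactly once with probability at least

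$$N_0(N_0-1)\frac{\pi_w\pi_{w'}}{K^2N_0^2}\Big(1-\frac2{KN_0}\Big)^{N_0-2}\ge\frac{\pi_w\pi_{w'}}{4K^2}.$$

A single vertex $w$ is selected with probability at least $\pi_w/(2K)$, which takes care of loops. Pad the selected vertices to a set $S$ of size $N_0$. Then $\pi^\top B\pi/(4K^2)\le\mathbb E\,\mathbf 1_S^\top B\mathbf 1_S\le\beta N_0$, which is (12).

Now let $P$ be a projection of rank at most $Kr$. Let $a_j(w)\in[0,1]$ be its diagonal entry at $(w,j)$, and let $a=\frac1m\sum_ja_j$. Then $\sum_wa(w)\le KN_0$. Averaging over the signs and using $P_{il}^2\le P_{ii}P_{ll}$,

$$\mathbb E_\varepsilon(y^\top Py)^2\le3\Big(\frac1m\sum_ja_j(w_j)\Big)^2 .$$

Given $w$, the quantity in parentheses has mean $(Ba)(w)$ and variance at most $(Ba)(w)/m$. Since $B$ is doubly stochastic,

$$\mathbb E(y^\top Py)^2\le\frac3N\Big(\|Ba\|^2+\frac{KN_0}m\Big).$$

Apply (12) to $\pi=(a+Ba)/2$. The matrix $B$ is symmetric and all entries involved are nonnegative, so

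$$\|Ba\|^2=(Ba)^\top Ba\le2\pi^\top B\pi\le8K^2\beta N_0 .$$

Therefore $\mathbb E(y^\top Py)^2\le(24K^2\beta+3K/m)\delta\le\zeta\delta$. ∎

### B.2 Proof of Theorem 4

By (3) there is a rational $\theta>0$ with

$$\theta\log\kappa-K\psi(\theta)>\epsilon.\tag{13}$$

Let $\tau\in(0,\theta)$ be a small constant for which $\sqrt\tau$ and $\sqrt{1-\tau}$ are rational, and take an instance of Lemma 5 with $\zeta=\tau^2$. Below, $o(1)$ denotes a quantity that tends to zero with $\tau$, uniformly over instances, for fixed $\kappa,K,\theta$.

Put $d'=\lceil\theta d\rceil$, $p=d+d'$ and $\theta'=d'/d$. The data-points are all the unit vectors

$$x=\big(\sqrt{1-\tau}\,y,\ \pm\sqrt\tau\,e_j\big)\in\mathbb R^d\oplus\mathbb R^{d'},\qquad j=1,\dots,d' .$$

Tyler's objective is $f(Q)=p\,\mathbb E\log(x^\top Q^{-1}x)+\log\det Q$, and

$$p\,\mathbb E\,xx^\top=\operatorname{diag}\Big(\frac{(1-\tau)p}{d}I,\ \frac{\tau p}{d'}I\Big)\preceq(1+\theta')I.\tag{14}$$

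*Yes case.* Let $P$ be the projection onto the planted subspace, and let $Q=I+(\kappa-1)P\in\mathcal M_{r,\kappa}$. Then $x^\top Q^{-1}x\le1$ for all data-points, and $x^\top Q^{-1}x\le\kappa^{-1}+\tau<1$ for a fraction $(1-\zeta)\delta$ of them. Since $p\delta\ge(1+\theta)r$,

$$f(Q)\le r\log\kappa+(1+\theta)(1-\zeta)\,r\log(\kappa^{-1}+\tau)=-r\big(\theta\log\kappa-o(1)\big).\tag{15}$$

*No case.* Applying the No condition and Jensen's inequality to a projection of rank $r$ gives $\delta^2\le\zeta\delta$. Hence $1/d\le\delta\le\zeta$, and $\theta'=\theta+o(1)$.

Let $Q\in\mathcal M_{\lfloor Kr\rfloor}$ and $A=I-Q^{-1}$. Then $0\preceq A\prec I$ and $\operatorname{rank}A\le Kr$. Define $\phi(a)=-a-\log(1-a)$ on $[0,1)$. This function is convex, satisfies $\phi(a)\le\frac{a^2}{2(1-a)}$, and has $\sup_a\{ga-\phi(a)\}=\psi(g)$ for $g\ge0$. By (14),

$$-f(Q)\le\theta'\operatorname{Tr}A-\operatorname{Tr}\phi(A)+p\,\mathbb E\,\phi(x^\top Ax).\tag{16}$$

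It remains to show that the last term is negligible. Project the range of $A$ onto $\mathbb R^d$ and onto $\mathbb R^{d'}$, and let $P_1,P_2$ be the projections onto the two images. Both have rank at most $Kr$, and $A\preceq P_1\oplus P_2$. Writing $\alpha=y^\top P_1y$ and $b_j=(P_2)_{jj}$, we get

$$x^\top Ax\le(1-\tau)\alpha+\tau b_j .$$

Let $J=\{j:b_j>\frac12\}$, so that $|J|\le2Kr$.

For $j\notin J$ we have $x^\top Ax\le1-\tau/2$, and hence $\phi(x^\top Ax)\le2\alpha^2/\tau+2\tau b_j$. These points contribute to the last term of (16) at most

$$\frac{2p\zeta\delta}\tau+\frac{2\tau pKr}{d'}=o(1)\,r .$$

For $j\in J$ we use Jensen's inequality, $\phi(x^\top Ax)\le x^\top\phi(A)x$. As in (14),

$$p\,\mathbb E\big[\mathbf 1_{j\in J}\,xx^\top\big]\preceq\mu I,\qquad\mu:=\max\Big\{\frac{2Krp}{dd'},\ \frac{\tau p}{d'}\Big\}=o(1),$$

where we used $r/d'\le\delta/\theta\le\zeta/\theta$. These points therefore contribute at most $\mu\operatorname{Tr}\phi(A)$.

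Substitute both bounds in (16) and maximize over each of the at most $Kr$ nonzero eigenvalues of $A$. This gives

$$-f(Q)\le Kr(1-\mu)\,\psi\Big(\frac{\theta'}{1-\mu}\Big)+o(1)\,r=r\big(K\psi(\theta)+o(1)\big).\tag{17}$$

By (15), an algorithm as in the theorem returns in the Yes case a matrix of value at most $-r(\theta\log\kappa-\epsilon-o(1))$. By (17), in the No case its output has value at least $-r(K\psi(\theta)+o(1))$. For a small enough constant $\tau$, inequality (13) separates these two values by $\Omega(r)$. Evaluating $f$ at the output would thus solve the problem of Lemma 5. ∎

### B.3 Proof of Theorem 5

Let $s=q/2$ and $\zeta=(1-sK)/4>0$, and use the vectors of Lemma 5 as data-points. In the Yes case,

$$\mathrm{OPT}_r/n\le1-(1-\zeta)\delta .$$

In the power series of $1-(1-\alpha)^s$, the coefficients are nonnegative and sum to one, and the linear coefficient is $s$. Hence $(1-\alpha)^s\ge1-s\alpha-\alpha^2$ on $[0,1]$.

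In the No case, let $V$ have dimension at most $Kr$ and let $P$ be the projection onto $V$. Then $\mathbb E\,y^\top Py\le K\delta$, and so

$$c(V)/n=\mathbb E(1-y^\top Py)^s\ge1-sK\delta-\zeta\delta=1-(1-3\zeta)\delta .$$

The two bounds differ by $2\zeta\delta$, and $\mathrm{OPT}_r/n\le1$. An algorithm with $\epsilon=\zeta\delta$ would therefore distinguish the two cases. ∎
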